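# Block Diagonal Dominance and LARS/Homotopy Equivalence for Matrices of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a matrix of full column rank, Duan *et al.* proved that the positive cone condition amounts to strict diagonal dominance of the inverse Gram matrix. We remove the rank assumption. Imposed on all linearly independent sets of columns, the positive cone condition holds if and only if the columns split into independent blocks of rank at most two that obey a block form of strict diagonal dominance. This can be checked in polynomial time. A second block condition is necessary and sufficient for least angle regression (LARS) to reproduce, for every signal, the LASSO fit followed by homotopy. For a rational matrix with $n$ columns and blocks of rank at most $\rho$, it can be decided in time $(2n+1)^\rho$ times a polynomial. Little more can be expected. The problem is coNP-complete already for rank $n-1$ and mutual coherence at most $1/(n-4)$, and under the exponential time hypothesis the exponent cannot be reduced to $o(\rho)$.**

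***Index Terms*—LASSO, homotopy, LARS, positive cone condition, block diagonal dominance, under-determined systems, and coNP-completeness.**

## I. Introduction

Let $y\in\mathbb R^m$ be a signal, and let $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ have no zero column. The least absolute shrinkage and selection operator (LASSO) [1] computes
$$u^*(\lambda)\in\arg\min_u\ \tfrac12\|y-Au\|^2+\lambda\|u\|_1,\qquad \lambda>0.\tag{1}$$
The homotopy algorithm [2] tracks a minimizer as $\lambda$ decreases, inserting and removing active columns. Least angle regression (LARS) [3] only inserts columns, so it needs at most $\operatorname{rank}A$ steps, but it may leave the LASSO path. We ask for which matrices it never does, and how these matrices can be recognized.

For full column rank, the answer is known. The positive cone condition (PCC) of Efron *et al.* [3] makes the path monotone [4], and its non-strict form is necessary and sufficient [5, Sec. 6]. The PCC involves exponentially many subsets and signs. Duan *et al.* [6] reduced it to $n$ inequalities by proving it equivalent to strict diagonal dominance of $(A^TA)^{-1}$.

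For under-determined or rank-deficient systems, this inverse does not exist. The mutual coherence condition of Donoho and Tsaig [7] still applies, but it concerns sparse noise-free signals. A geometric condition valid in any rank appears in the work of Broadie [8] and of Fukuda and Weibel [9] on perfectly centered polytopes. Burger *et al.* [10] use its non-strict form, under the name MINSUB, to identify variational regularization with a gradient flow. It involves every face of a polytope. Hardness results are known for other conditions in sparse regression [11] and, recently, for an elimination rule on the simplex [12]. To our knowledge, neither an efficient test of the PCC in arbitrary rank nor the complexity of LARS/homotopy equivalence was known.

Section II extends the theorem of [6] to all matrices and gives an exact block criterion for LARS/homotopy equivalence. Section III proves complexity lower bounds and relates them to mutual coherence. Section IV concludes, and the longer proofs are in the Appendix.

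## II. The Positive Cone and Block Diagonally Dominant Conditions

*The Positive Cone Condition (PCC):* The matrix $A$ obeys the PCC if, for every set $S$ of linearly independent columns and every $s\in\{\pm1\}^S$,
$$s_i\big[(A_S^TA_S)^{-1}s\big]_i>0\qquad(i\in S).$$
For full column rank this is the condition of [3]. In general it is the same condition, imposed on every principal submatrix of $A^TA$ that has an inverse.

A matrix $H$ is diagonally dominant (DD) if $h_{ii}\ge\sum_{j\ne i}|h_{ij}|$ for all $i$. It is strictly so (SDD) if all these inequalities are strict.

*Theorem 1 ([6], Theorem 3):* A matrix $A$ of full column rank obeys the PCC if and only if $(A^TA)^{-1}$ is SDD.

*Definition 1:* Let $W$ be the range of $A$. A *circuit* is a minimal dependent set of columns. The *blocks* of $A$ form the finest partition of the columns such that $W$ is the direct sum of the spans of the parts. The largest rank of a block is denoted by $\rho$.

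The blocks are the components of the column matroid [13], and Gaussian elimination finds them. Choose a basis among the columns, and join two basis columns whenever some column has nonzero coordinates on both. The connected components of this *basis graph* span the blocks.

*Definition 2:* Let $D_b$ be the space of vectors in $W$ orthogonal to all columns outside block $b$, so that $W=\bigoplus_bD_b$. If $J$ is a basis of block $b$ chosen among its columns, $\{d_i^J\}_{i\in J}\subset D_b$ is the dual basis: $\langle d_i^J,a_j\rangle=\delta_{ij}$ for $j\in J$.

*Theorem 2:* A matrix $A$ of any size and rank obeys the PCC if and only if $\rho\le2$ and, for every block $b$, every basis $J$ of that block and every $i\in J$,
$$\|d_i^J\|^2>\sum_{j\in J\setminus\{i\}}|\langle d_i^J,d_j^J\rangle|+\sum_{c\ne b}\max_{J'}\sum_{j\in J'}|\langle d_i^J,d_j^{J'}\rangle|,\tag{2}$$
where $J'$ runs over the bases of block $c$. The test takes $O(mn^2+n^4)$ arithmetic operations.

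*Proof:*

- *PCC $\Leftrightarrow$ (2).* Every independent set extends to a basis of $W$. By Theorem 1, the PCC therefore holds if and only if $(A_S^TA_S)^{-1}$ is SDD for every basis $S$. Such a basis is a union of freely chosen bases of the blocks. Its dual basis is the union of their dual bases, and has Gram matrix $(A_S^TA_S)^{-1}$. Taking the worst choice in each block $c\neq b$ gives (2).

- *PCC $\Rightarrow$ every circuit has at most three columns.* Let $T\cup\{i\}$ be independent, with $i\notin T$. By block inversion, row $i$ of its inverse Gram matrix is a positive multiple of $(1,-(A_T^+a_i)^T)$, where $A_T^+$ is the pseudo-inverse. Theorem 1 gives $\|A_T^+a_i\|_1<1$, which is the exact recovery inequality of Tropp [14].

  Suppose that $\sum_{l\in C}\nu_la_l=0$ is the relation of a circuit $C$ with $|C|\ge4$. Let $i,j$ index its two smallest coefficients in modulus, and put $T=C\setminus\{i,j\}$. Applying $A_T^+$ to the relation gives $-\nu_T=\nu_iA_T^+a_i+\nu_jA_T^+a_j$. Hence $\|\nu_T\|_1<|\nu_i|+|\nu_j|$, which is impossible since $|T|\ge2$.

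- *Circuits of at most three columns $\Rightarrow\rho\le2$.* Each column now has at most two nonzero coordinates in the chosen basis. A block of rank at least three would contain a path $a_1,a_2,a_3$ of the basis graph, after relabeling. It would thus contain columns $a=\alpha a_1+\beta a_2$ and $a'=\gamma a_2+\delta a_3$ with nonzero coefficients. The columns $a,a',a_1,a_3$ have rank three and satisfy $\gamma a-\beta a'=\alpha\gamma a_1-\beta\delta a_3$. They form a circuit of size four, a contradiction.

- *Cost.* The blocks and the inverse Gram matrix of one basis cost $O(mn^2)$. If $\rho\le2$, there are $O(n^2)$ vectors $d_i^J$, each a combination of at most two dual vectors of that basis. Each inner product in (2) then costs $O(1)$. ∎

For full column rank, every block is a single column and (2) is the SDD condition of Theorem 1. Theorem 2 also covers arbitrarily redundant matrices. For example, pairwise non-parallel unit vectors taken from mutually orthogonal planes satisfy (2). They still do after left multiplication by any matrix close enough to the identity. On the other hand, the PCC always fails if $3\le m<n$ and every $m$ columns are independent. We therefore turn to the exact condition.

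*Definition 3:* The *dual polytope* of $A$ is $P=\{x\in W:\|A^Tx\|_\infty\le1\}$. Faces are nonempty and include $P$ itself. For a face $F$:

- $\operatorname{aff}F$ is its affine hull, $\operatorname{lin}F$ the parallel linear space, and $\operatorname{ri}F$ its relative interior;
- $\mathcal I(F)$ is the set of indices $i$ such that $\langle a_i,\cdot\rangle$ equals a constant $s_i=\pm1$ on $F$;
- $p_F$ is the projection of the origin onto $\operatorname{aff}F$;
- a vector $v$ *conforms* to $F$ if it is supported on $\mathcal I(F)$ and $s_iv_i\ge0$ there;
- $\mathcal N_F=\{Av:v\text{ conforms to }F\}$ is the normal cone.

Projecting $y$ onto $W$ changes neither (1) nor LARS, so we assume $y\in W$. All minimizers of (1) have the same fit $Au$, and the optimality conditions [15] read
$$x=\frac{y-Au}{\lambda}\in P,\qquad u\text{ conforms to the face }F\text{ with }x\in\operatorname{ri}F.\tag{3}$$

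The vector $p_F$ lies in the span of the columns in $\mathcal I(F)$ and satisfies $\langle a_i,p_F\rangle=s_i$ for these columns. It is thus the equiangular direction of LARS. If tied columns enter together, LARS is defined for every matrix as follows. It starts with zero fit at some $\lambda_0>\|A^Ty\|_\infty$. Whenever the scaled residual at $\lambda_0$ is $x_0\in\operatorname{ri}F$, it adds $(\lambda_0-\lambda)p_F$ to the fit. The scaled residual is then
$$x(\lambda)=p_F+\frac{\lambda_0}{\lambda}(x_0-p_F).\tag{4}$$
The step ends when $x(\lambda)$ reaches a smaller face, or at $\lambda=0$.

*The Block Diagonally Dominant Condition (BDDC):* Put $P_b=P\cap D_b$. The matrix $A$ obeys the BDDC if, for every block $b$, every face $F$ of $P_b$ and every facet $F'$ of $F$,
$$\langle d,p_{F'}\rangle\ \ge\ \sum_{c\ne b}\max_{x\in P_c}\langle d,x\rangle,\tag{5}$$
where $d\in\operatorname{lin}F$ is an outer normal to $F'$.

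For full column rank, $P_i$ is the segment $[-d_i,d_i]$, where $(d_i)$ is the dual basis. Then (5) says exactly that $(A^TA)^{-1}$ is DD.

*Theorem 3:* For a matrix $A$ of any size and rank, the following are equivalent.

1. For every $y$, the LARS fit equals the LASSO fit at all $\lambda>0$.
2. For every $y$, minimizers can be selected so that each $|u_i^*(\lambda)|$ is non-decreasing as $\lambda$ decreases.
3. $A$ obeys the BDDC.

If (1) has a unique minimizer for all $y$ and $\lambda$, they are also equivalent to:

4. For every $y$, the number of nonzero entries of $u^*(\lambda)$ is non-decreasing as $\lambda$ decreases.

The PCC implies 1)–3). When they fail, 1) fails on a nonempty open set of signals. For rational $A$, they can be decided in time $(2n+1)^\rho$ times a polynomial in the input length.

We call $A$ *monotone* when 1)–3) hold. The point of (5) is that only the faces of the individual blocks are enumerated. The number of faces of $P$ is the product of their numbers, and can be exponential even when $\rho=1$.

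## III. The Connections With Mutual Coherence and Computational Complexity

The mutual coherence of $A$ is $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|/(\|a_i\|\|a_j\|)$. For unit-norm columns and $n>2$, the bound $\mu\le1/(2n-3)$ makes $(A^TA)^{-1}$ DD [6, Sec. III]. The next result shows that at about twice this coherence, a single linear dependency makes the question intractable.

*Theorem 4:* Deciding whether a rational matrix is monotone is coNP-complete. It remains so in each of the following classes:

- (a) matrices with entries in $\{0,\pm1\}$, equal column norms, rank $n-1$ and $\mu\le1/(n-4)$, for which (1) always has a unique minimizer;
- (b) matrices whose circuits have at most four columns.

*Corollary 1:* For rational matrices, the complexity of deciding LARS/homotopy equivalence, in the sense of Theorem 3, changes as follows.

| Parameter | Polynomial time | coNP-complete |
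|---|---|---|
| Rank | $n$ | $n-1$ |
| Mutual coherence | $\mu<1/(n-1)$ | $\mu\le1/(n-4)$ |
| Circuit size | at most $3$ | at most $4$ |

*Proof:* The last column is Theorem 4. Rank $n$ gives $\rho=1$. If $\mu<1/(n-1)$, the normalized Gram matrix is SDD, so the rank is $n$. Circuits of at most three columns give $\rho\le2$, by the proof of Theorem 2. Theorem 3 applies in all three cases. ∎

The exponential time hypothesis (ETH) asserts that 3-SAT cannot be solved in time subexponential in the number of variables.

*Theorem 5:* Under the ETH, no algorithm decides whether a rational matrix of rank $r$ is monotone in time $n^{o(r)}$ times a polynomial in the input length. This holds even for under-determined matrices. Since $\rho\le r$, the exponent in Theorem 3 is then optimal up to a constant factor.

Three remarks are in order. First, the hard matrices in (a) have many rows, but monotonicity depends only on $A^TA$. Their Gram matrices are also those of real $(n-1)\times n$ systems, with just one column more than rows.

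Second, the PCC and monotonicity differ only by the strictness of inequalities in full column rank, but they separate in general. One is always easy to test and the other is coNP-complete. For odd $n\ge5$, the regular simplex frame with $A^TA=I-\mathbf 1\mathbf 1^T/n$ violates the PCC, since its columns form a circuit. It is nevertheless monotone, by Lemma 2 and (7) below.

Third, our statements quantify over all signals. They do not restrict guarantees for sparse signals such as those of [7]. The matrices used for (b) and for Theorem 5 are not claimed to have unique minimizers.

## IV. Conclusion

The equivalence between the PCC and strict diagonal dominance extends to every matrix. The PCC confines the linear dependencies to independent lines and planes, and then reduces to the block inequalities (2). The exact condition for LARS to follow the LASSO fit is the BDDC, which can be tested in polynomial time when the blocks have bounded rank. Unless P = NP, no polynomial test covers even all matrices of rank $n-1$. Under the ETH, the dependence of the exponent on the block rank is optimal up to a constant.

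## Appendix

Lemmas 1–3 lead to Theorem 3. Lemma 4 is used for Theorems 4(b) and 5.

A *pair* $(F,F')$ consists of a face $F$ of $P$ and a facet $F'$ of $F$. A vector $d$ is *outward* for this pair if $x-\varepsilon d\in\operatorname{ri}F$ for $x\in\operatorname{ri}F'$ and small $\varepsilon>0$. This notion is preserved by linear isomorphisms.

We say that $P$ obeys the *projection condition* if $p_F\in F$ for every face $F$. This is the non-strict form of the condition in [8], [9]. Lemma 1 is a variant of the duality proved there, and the sufficiency part of Lemma 3 is close to [10]. We include proofs that allow ties and non-unique minimizers.

*Lemma 1:* The following are equivalent:

- (i) the projection condition;
- (ii) $\langle d,p_{F'}\rangle\ge0$ for every pair and every outward $d$;
- (iii) $p_F\in\mathcal N_F$ for every face $F$.

*Proof:* Let $\nu\in\operatorname{lin}F$ be an outer normal to $F'$. An outward vector is a positive multiple of $\nu$ plus an element of $\operatorname{lin}F'$. Since $p_{F'}\perp\operatorname{lin}F'$, the sign in (ii) does not depend on the choice of $d$.

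Within $\operatorname{aff}F$, the face $F$ is defined by the inequalities $\langle\nu,x\rangle\le\langle\nu,p_{F'}\rangle$, one for each facet. Also $\langle\nu,p_F\rangle=0$. So for each fixed $F$, we have $p_F\in F$ if and only if (ii) holds for the facets of $F$.

Now fix $F'$. The feasible directions of $P$ at a point of $\operatorname{ri}F'$ form the cone generated by $\operatorname{lin}F'$ and by one vector $-\nu$ for each pair $(F,F')$. The polar of this cone in $W$ is $\mathcal N_{F'}$. Hence (ii) is equivalent to (iii). ∎

*Lemma 2:* If every pair has an outward $d$ with $\langle d,x\rangle\ge0$ for all $x\in F'$, the projection condition holds. If some pair has an outward $d$ with $\langle d,x\rangle<0$ for all $x\in F'$, it fails.

*Proof:* For the first claim, use induction on $\dim F$, the case of vertices being trivial. If $p_{F'}\in F'$ for all facets $F'$ of $F$, then $\langle d,p_{F'}\rangle\ge0$ for each of them. So $p_F\in F$ by the preceding proof. For the second claim, $p_{F'}\in F'$ would contradict Lemma 1(ii). ∎

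*Lemma 3:* The projection condition is equivalent to each of 1) and 2) in Theorem 3, and to 4) when minimizers are unique. If it fails, 1) fails on a nonempty open set.

*Proof:* Assume the projection condition. Suppose that a LARS step on the face $F$ starts from the fit of a minimizer $u_0$, as is true initially. By (3), $u_0$ conforms to $F$. By Lemma 1, $p_F=Av$ for a conforming $v$. Throughout the step, $u_0+(\lambda_0-\lambda)v$ has the LARS fit and satisfies (3), and the moduli of its entries do not decrease. Induction on the steps gives 1) and 2), and hence 4) under uniqueness.

Conversely, let $p_F\notin\mathcal N_F$, and write $p_F=Av$ with $v$ supported on $\mathcal I(F)$. Take $x_0\in\operatorname{ri}F$ and $\lambda_0=1$. Choose $\lambda_1<1$ such that (4) stays in $\operatorname{ri}F$ on $[\lambda_1,1]$. Since $\mathcal N_F$ is a closed cone, there is a small conforming $u_0$, with support exactly $\mathcal I(F)$, such that
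$$Au_0+(1-\lambda_1)p_F\notin\mathcal N_F.\tag{6}$$
For $y=x_0+Au_0$, the vector $u_0$ is a minimizer at $\lambda=1$. If LARS has the LASSO fit there, then at $\lambda_1$ it has the fit (6) and a scaled residual in $\operatorname{ri}F$. This violates (3), so 1) fails. The requirements on $x_0\in\operatorname{aff}F$ and on $Au_0\in\operatorname{span}\mathcal N_F$ are open, and these two spaces are complementary in $W$. Thus the failure occurs on an open set.

Next, $u_0+(1-\lambda)v$ is a minimizer for $\lambda\in[\lambda_1,1]$ as long as it conforms to $F$. By (6), one of its entries reaches zero at a first value $\lambda_2\in(\lambda_1,1)$, so 4) fails. Finally, any minimizers $u'$ at $1$ and $u''$ at $\lambda_2$ conform to $F$, and $A(u''-u')=(1-\lambda_2)p_F$. If $|u_i''|\ge|u_i'|$ for all $i$, then $u''-u'$ conforms to $F$ and $p_F\in\mathcal N_F$. This is a contradiction, so 2) fails. ∎

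*Proof of Theorem 3:* The constraints defining $P$ separate along $W=\bigoplus_bD_b$, so $P$ is the direct sum of the $P_b$. Every pair of $P$ therefore has the form $(F+R,F'+R)$. Here $(F,F')$ is a pair of some $P_b$, and $R$ is a sum of faces of the other $P_c$.

The vector $d$ in (5) is outward for this pair, and $\langle d,\cdot\rangle$ is constant on $F'$. Since $P_c=-P_c$, every $x\in F'+R$ satisfies
$$\langle d,x\rangle\ge\langle d,p_{F'}\rangle-\sum_{c\ne b}\max_{z\in P_c}\langle d,z\rangle.$$
Equality holds on all of $F'+R$ when $R$ is a sum of vertices minimizing $\langle d,\cdot\rangle$. By Lemma 2, the BDDC is equivalent to the projection condition. Lemma 3 then gives the equivalences and the open set.

Assume the PCC and consider a pair $(F,F')$ of $P$. Choose a maximal independent set $S\subset\mathcal I(F)$ and an index $i\in\mathcal I(F')\setminus\mathcal I(F)$. Then $S'=S\cup\{i\}$ is independent, and $p_{F'}=A_{S'}v$ with $v=(A_{S'}^TA_{S'})^{-1}s$. An outward $d$ is orthogonal to the columns in $S$ and has $s_i\langle a_i,d\rangle>0$. Hence $\langle d,p_{F'}\rangle=v_i\langle a_i,d\rangle>0$, and Lemma 1 applies.

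For the running time, each face of a polytope $P_b$ is specified by at most $\rho$ signed columns. There are at most $(2n+1)^\rho$ candidates. For each, linear programming finds the face, its at most $2n$ facets, and the right-hand sides of (5). A rational normal $d$ is obtained by projecting onto $\operatorname{lin}F$ a signed column that defines $F'$. ∎

*Proof of Theorem 4(a):* A set of signed columns defining a face $F$ with $p_F\notin F$ certifies non-monotonicity, and it can be verified by linear programming. The problem is therefore in coNP.

For hardness, we use the NP-completeness of deciding whether a simple graph $\mathcal G_0$ of maximum degree three has a cut with at least $K_0$ edges [16]. Vertices of degree at most one can be deleted, with $K_0$ adjusted accordingly. So let $\mathcal G_0$ have $N\ge3$ vertices, all of degree two or three, and $M$ edges. We may assume $M/2\le K_0\le M$.

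- *The graph.* Take two copies of $\mathcal G_0$ and join each vertex of degree two to its twin. This adds $3N-2M$ edges and yields a cubic graph $\mathcal G_1$. Put $K_1=2K_0+3N-2M\ge3N/2$.

  If $\mathcal G_0$ has a cut of size at least $K_0$, use it in one copy and its complement in the other. This gives a cut of $\mathcal G_1$ of size at least $K_1$, with $N$ vertices on each side. Otherwise, every cut of $\mathcal G_1$ has size at most $K_1-2$.

  Let $\mathcal G$ be the disjoint union of 60 copies of $\mathcal G_1$, with edge weights $1$, and a clique on seven vertices, with edge weights $1/2$. It has $n=120N+7$ vertices, each of weighted degree three. Denote its weights by $\omega_{ij}$ and its Laplacian by $L$. Set
  $$K=60K_1,\qquad q=2K-120\ \ge\ 180N-120\ \ge\ n.$$

- *The matrix.* Let $e_1,\dots,e_n$ be the canonical basis. For each $i<j$, give $A$ exactly $2(q-n\omega_{ij})$ rows equal to $(e_i-e_j)^T$. Then
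  $$A^TA=2nq\left(I-\tfrac1n\mathbf 1\mathbf 1^T-\tfrac1qL\right).$$
  The matrix in parentheses has constant diagonal $1-1/n-3/q\ge1-4/n$, and off-diagonal entries in $[-1/n,0]$. So the columns have equal norms and $\mu\le1/(n-4)$. Since $\|L\|\le6<q$, the kernel of $A$ is spanned by $\mathbf 1$.

- *The faces.* The map $x\mapsto w=A^Tx$ identifies $P$ with $\{w\in[-1,1]^n:\mathbf 1^Tw=0\}$. In these coordinates, the inner product is a positive multiple of
  $$\Phi(d,w)=q\,d^T(I-L/q)^{-1}w.$$
  A face $F'$ fixes $w_j=\pm1$ outside a set $Z$ of free coordinates. As $n$ is odd, $Z$ is nonempty, and $\dim F'=|Z|-1$. Any $n-1$ columns are independent, so (3) shows that minimizers are unique.

  In a pair $(F,F')$, the free set of $F$ is $Z\cup\{i\}$ for some $i\notin Z$. By central symmetry, we may assume $w_i=1$ on $F'$. Then $d=|Z|e_i-\mathbf 1_Z$ is outward. For $w\in F'$,
  $$d^Tw=\sum_{j\in Z}(1-w_j)=|Z|+\sum_{j\notin Z}w_j\ \ge\ 1,\tag{7}$$
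  because this number is both nonnegative and an odd integer.

  We have $\|L\|_{\infty\to\infty}=6$, $\|d\|_1\le2q$ and $q\ge60$. The Neumann series thus gives
  $$\Phi(d,w)=q\,d^Tw+|Z|(Lw)_i-\mathbf 1_Z^TLw+\theta,\qquad|\theta|\le\frac{36\|d\|_1}{q-6}\le80.\tag{8}$$
  Moreover, $(Lw)_i=\sum_j\omega_{ij}(1-w_j)\ge0$ and
  $$\mathbf 1_Z^TLw=\sum_{j\in Z,\ l\notin Z}\omega_{jl}(w_j-w_l)\le2\operatorname{cut}(Z),\tag{9}$$
  where $\operatorname{cut}(Z)$ is the total weight of the edges leaving $Z$.

- *No large cut $\Rightarrow$ monotone.* The clique contributes at most $6$ to a cut, so $\operatorname{cut}(Z)\le K-120+6$ for every $Z$. By (7)–(9),
  $$\Phi(d,w)\ge q-2(K-114)-80=28>0$$
  for every pair and every $w\in F'$. Lemma 2 shows that $A$ is monotone.

- *Large cut $\Rightarrow$ not monotone.* In each copy of $\mathcal G_1$, take one side of the balanced cut above. Let $Z$ be their union with three vertices removed. Then $|Z|=60N-3$ and $\operatorname{cut}(Z)\ge K-9$.

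  Fix $w_j=1$ on the clique and $w_j=-1$ on the other $60N+3$ vertices outside $Z$. This defines a face $F'$ with free set $Z$, on which $\sum_{j\in Z}(1-w_j)=1$. Take $i$ in the clique, so that $(Lw)_i=0$. Every edge leaving $Z$ ends at a coordinate equal to $-1$. The sum in (9) is therefore at least $2(K-9)-3$. By (8),
  $$\Phi(d,w)\le q-2K+21+80=-19<0$$
  on $F'$, and Lemma 2 shows that $A$ is not monotone. ∎

*Lemma 4:* Let $B=[b_1,\dots,b_l]$ be monotone, with dual polytope $P_B$, and put $R=\max_{x\in P_B}\|x\|$. Let $a_0\ne0$ be orthogonal to the range of $B$. The matrix with columns $a_0$ and $b_j\pm a_0/2$ $(j=1,\dots,l)$ is monotone if and only if $R^2\le4/\|a_0\|^2$.

*Proof:* With $z=a_0/\|a_0\|^2$, the new dual polytope is
$$P=\{x+tz:\ |t|\le1,\ x\in(1-|t|/2)P_B\}.$$
Up to the reflection $t\mapsto-t$, its proper faces are of three kinds:

- $z+F/2$, for any face $F$ of $P_B$;
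- $F$, for a proper face $F$ of $P_B$;
- the convex hull of $F$ and $z+F/2$, for a proper face $F$ of $P_B$.

For the first two kinds, the projections of the origin are $z+p_F/2$ and $p_F$. They lie in their faces because $B$ is monotone. For the third kind, minimizing $(1-t/2)^2\|p_F\|^2+t^2\|z\|^2$ gives the projection
$$(1-t/2)p_F+tz,\qquad t=\frac{2\|p_F\|^2}{4\|z\|^2+\|p_F\|^2}.$$
It lies in the face if and only if $t\le1$, that is, $\|p_F\|^2\le4\|z\|^2$. The largest value of $\|p_F\|$ is $R$, attained at a vertex. ∎

*Proof of Theorem 4(b):* Take a graph with $N$ vertices, signed edge-vertex incidence matrix $\nabla$ and maximum cut $\kappa$, together with a threshold $K\ge1$ no larger than its number of edges. Put
$$C=\begin{bmatrix}2I\\ \nabla\end{bmatrix},\qquad H=C^TC=4I+\nabla^T\nabla,\qquad B=CH^{-1}.$$
Since $(B^TB)^{-1}=H$ is DD, $B$ is monotone. Its dual polytope is $C[-1,1]^N$, so
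$$R^2=\max_{s\in\{\pm1\}^N}s^THs=4(N+\kappa).$$
Append $N+K-1$ zero rows to $B$. Let $a_0$ equal $1/(N+K-1)$ on these rows and zero elsewhere, so that $\|a_0\|^2=1/(N+K-1)$. The matrix of Lemma 4 is then monotone if and only if $\kappa<K$.

The vectors $a_0,b_1,\dots,b_N$ are independent. A circuit therefore contains both or neither of the columns $b_j\pm a_0/2$. One such couple together with $a_0$ is dependent, and so are two couples. Hence every circuit has at most four columns. ∎

*Proof of Theorem 5:* In the $k$-SUM problem, we are given $k\ge2$ lists of $N>k$ distinct integers with $O(k\log N)$ bits. We must decide whether one entry can be chosen from each list so that the sum is zero. Under the ETH, this cannot be done in time $N^{o(k)}$ [17]. We encode the choices as vertices of a product of polygons, an idea used for norm maximization in [18].

Let the integer $U$ exceed $k$ times the largest modulus of an entry. Add $U$ to the entries of the first $k-1$ lists, and subtract $(k-1)U$ from those of the last. A signed sum with one entry from each list can now vanish only if all signs agree. So some signed sum vanishes exactly when the instance is solvable.

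Put $\Gamma=2kU$. Represent each new entry $\xi$ by a rational point on the upper unit half-circle whose abscissa is within $1/(4k\Gamma)$ of $\xi/\Gamma$. Let $Q_b$ be the convex hull of the points of list $b$ and their negatives. Put $Q=Q_1\times\dots\times Q_k$ and $g=(1,0,\dots,1,0)^T$. The minimum $\gamma$ of $|\langle g,x\rangle|$ over the vertices of $Q$ is at most $1/(4\Gamma)$ for a solvable instance, and at least $3/(4\Gamma)$ otherwise.

Each pair of $Q$ comes from a pair of one polygon. For an edge $[v',v]$ and its vertex $v$, take $d=v-v'$. For a polygon and one of its edges, take $d$ to be the midpoint of the edge. In both cases $d$ is outward, and $\langle d,x\rangle\ge\|d\|^2/2$ on the facet. Let $\delta\le1$ be the smallest value of $\|d\|_\infty$ among these vectors, and set
$$\varepsilon=\frac{\delta}{4k},\qquad T=I-\varepsilon gg^T,\qquad\eta=2\varepsilon-k\varepsilon^2.$$
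Then $T$ is invertible, $T^2=I-\eta gg^T$, and $0<\eta\le\delta/(2k)$. On each facet,
$$\langle Td,Tx\rangle\ge\tfrac12\|d\|^2-\eta k\|d\|\ge0.$$

The polytope $TQ$ is the dual polytope of a rational $2k\times kN$ matrix $B$, with one column for each couple of opposite edges. By Lemma 2, $B$ is monotone. Every vertex of $Q$ has squared norm $k$, so $R^2=k-\eta\gamma^2$.

Append a zero row to $B$. Choose a rational $a_0$ supported on that row, with
$$k-\frac{9\eta}{16\Gamma^2}\le\frac4{\|a_0\|^2}<k-\frac{\eta}{16\Gamma^2}.$$
Lemma 4 yields a $(2k+1)\times(2kN+1)$ matrix that is monotone exactly when the instance is unsolvable. All numbers have polynomial length and are computable in polynomial time. An algorithm of the kind excluded by the theorem would therefore solve $k$-SUM in time $N^{o(k)}$. ∎
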